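# The Price of Battery-Blind Scheduling in Energy Harvesting Aided Communications over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends buffered data over a fading channel, using grid power and harvested energy stored in a finite battery. We determine the worst-case cost of a *blind* scheduler, which knows the harvest statistics but never observes the battery or the harvests. Traffic and fading are arbitrary but independent of the harvests. Suppose first that the harvests are independent across slots, and take any causal policy that draws average power $S$ from the battery. With divisible data and no circuit power, a blind scheduler attains the same mean delay using at most $S/e$ extra grid power. With circuit power, $S/2$ suffices. Both constants are best possible. For stationary ergodic finite-state Markov harvests with mean $\mu$ and asymptotic variance $\sigma^2>0$, the extra grid power is $O(B^{-1/2})$ as the battery capacity $B$ grows. With divisible data and no circuit power, its worst-case value is $(\kappa+o(1))\sigma\sqrt{\mu/B}$ for an explicit constant $\kappa$.

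## I. Introduction

A transmitter with both a harvester and a grid connection can always obtain the energy it needs, but it pays for the part that the battery cannot supply. Cross-layer designs therefore let the packet scheduler react to the battery. This requires an accurate estimate of the stored energy, and regular reports when the scheduler is located elsewhere.

The tradeoff between power and delay over fading channels was studied in [2]. In [1], Zhang, Chen, Han and Cao added a harvester, a finite battery and circuit power, and minimized mean delay under an average grid power constraint. They asked how circuit power and battery management affect this tradeoff. They showed that greedy battery use is optimal for rate policies that ignore the battery, but did not determine how good such rate policies can be. Offline allocation with a hybrid supply was treated in [3], and delay-optimal scheduling in [4]. For a transmitter without a grid, [5] showed that the optimal rate need not even be monotone in the battery level.

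Imperfect knowledge of the battery was studied in [6] and [7], which optimize long-run reward for devices without a grid. In [8] and [9], constant-factor throughput guarantees were proved for i.i.d. harvests, using policies that read the battery level. To our knowledge, no earlier work answers the following question for general traffic and fading: *at equal delay, how much grid power can be saved by letting the scheduler see the battery?*

The contributions of this paper are as follows.

- For harvests that are independent across slots, divisible data and no circuit power, the saving is at most $1/e$ of the harvested power used. The constant is sharp (Theorem 1). The proof rests on a new inequality for a finite store with independent inputs (Lemma 2).
- For independent harvests with circuit power, the sharp constant is $1/2$ (Theorem 2). Thus circuit power strictly increases the worst-case value of battery information.
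- For stationary ergodic finite-state Markov harvests, the saving is $O(B^{-1/2})$. For divisible data without circuit power, we find its exact worst-case leading term (Theorem 3).

These results are adaptivity gaps. The fractions $1-1/e$ and $1/2$ also occur in stochastic submodular maximization [10], [11] and in stationary prophet inequalities [12]. From the literature on adaptivity gaps we borrow two devices: averaging an adaptive policy, and running it on an independent sample. In [10] and [11], a policy selects random items and learns about those it selects. Here it schedules demand against a supply that arrives regardless of its actions, and we prove the required inequalities directly.

Section II gives the model, and Section III analyzes the battery. Sections IV and V treat independent and Markov harvests, respectively. Section VI concludes, and the longer proofs are in the Appendix.

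## II. System Model and Problem Formulation

We use the model of [1] with slots of unit length. In slot $t\ge1$, the transmitter sends $R_t$ packets from a queue of length $Q_t$ over a channel with normalized gain $H_t>0$. The required power is $P(H_t,R_t)$, where

$$P(h,r)=\frac{e^{\theta r}-1}{h}+C\,\mathbf 1\{r>0\}. \tag{1}$$

Here $\theta>0$, and $C\ge0$ is the circuit power. Data are *divisible* if every real rate in $[0,Q_t]$ is allowed.

The battery holds $X_t$ and supplies $W_t$. The grid supplies the remainder. At the end of the slot, $A_t\ge0$ packets and $E_t\ge0$ units of energy arrive. Thus

$$Q_{t+1}=Q_t-R_t+A_t,\qquad X_{t+1}=\min\{X_t-W_t+E_t,\ B\}, \tag{2}$$

with $0\le R_t\le Q_t$ and $0\le W_t\le\min\{X_t,P(H_t,R_t)\}$. We take $Q_1$ constant and $X_1=B$.

The process $\omega=(A_t,H_t)_{t\ge1}$ has an arbitrary law. Throughout, it is independent of $E=(E_t)_{t\ge1}$.

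A *cross-layer policy* chooses $(R_t,W_t)$ from the current channel gain, all past gains, arrivals and harvests, and an independent random seed. A policy is *blind* if its rates do not depend on the harvests and it uses the battery greedily:

$$W_t=\min\{X_t,P(H_t,R_t)\}.$$

The power supply can apply this rule without communicating with the scheduler.

For a policy $\pi$, let $D(\pi)$, $G(\pi)$ and $S(\pi)$ be the values of $\limsup_n n^{-1}\sum_{t\le n}\mathbb E[\,\cdot\,]$ for $Q_t$, $P(H_t,R_t)-W_t$ and $W_t$, respectively. As in [1], the mean queue length $D$ measures delay. Let $D^*(\bar P)$ be the infimum of $D(\pi)$ subject to $G(\pi)\le\bar P$. Let $D^{\rm bl}(\bar P)$ be the same infimum over blind policies.

## III. Analysis of the Battery

### A. Greedy allocation and dimension reduction

Write $d[s,t]=\sum_{u=s}^t d_u$ and $E[s,t)=\sum_{u=s}^{t-1}E_u$. For nonnegative demands $d_1,\dots,d_n$, let $L_n(d,E)$ be the total unmet demand when an initially full battery is used greedily. We call it the *shortfall*.

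**Lemma 1.** Greedy use minimizes the unmet demand on every sample path, and

$$L_n(d,E)=\max_{\mathcal I}\sum_{[s,t]\in\mathcal I}\big(d[s,t]-B-E[s,t)\big). \tag{3}$$

The maximum is over families of disjoint integer intervals in $[1,n]$, including the empty family. In particular, if $d\le w+g$ with $w,g\ge0$, then

$$L_n(d,E)\le L_n(w,E)+g[1,n]. \tag{4}$$

*Proof:* See Appendix A. ∎

We call a summand in (3) the *gain* of its interval.

*Remark: Any policy can track its original battery in software and keep its rates, while using the real battery greedily. By Lemma 1, this does not increase grid energy. The two-dimensional problem of [1] therefore always has the same optimal value as its rate-only version. The large-multiplier condition in [1, Sec. IV] is unnecessary for this conclusion. This elementary reduction still lets the rates depend on the harvests.*

### B. Two shortfall inequalities

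A *withdrawal rule* is a sequence $0\le W_t\le X_t$, with $X$ following (2), in which $W_t$ depends only on $E_1,\dots,E_{t-1}$ and an independent seed. In the next two lemmas, the $E_t$ are independent but may have different laws.

**Lemma 2.** Let $W$ be a withdrawal rule and let $w_t=\mathbb EW_t$. For every $n$,

$$\mathbb EL_n(w,E)\le\frac1e\,w[1,n].$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Let $W'$ be a withdrawal rule run on an independent copy $E'$ of $E$. For every $n$,

$$\mathbb EL_n(W',E)\le\frac12\,\mathbb EW'[1,n].$$

*Proof:* See Appendix C. ∎

## IV. Blind Policies for Independent Harvests

Given a cross-layer policy $\pi$, we construct two blind policies. Both use the real battery greedily.

| Policy | Rate in slot $t$ |
|---|---|
| Averaged policy $\bar\pi$ | $\bar R_t=\mathbb E[R_t\mid\omega]$ |
| Replica policy $\pi'$ | The rate of $\pi$ run on the true $\omega$ and a privately simulated copy $E'$ of $E$ |

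The averaged rate is obtained by integrating out the harvests and the seed. These are independent of $\omega$, so $\bar R_t$ depends only on the part of $\omega$ already observed.

### A. Without circuit power

**Theorem 1.** Let the harvests be independent across slots and the data divisible.

(a) If $C=0$, or more generally if $P(h,\cdot)$ is any nonnegative convex function, then every cross-layer policy $\pi$ satisfies

$$D(\bar\pi)=D(\pi),\qquad G(\bar\pi)\le G(\pi)+S(\pi)/e.$$

(b) For every $\varepsilon>0$, there is a system with $C=0$, constant traffic, a constant channel and i.i.d. harvests with the following property. Some cross-layer policy $\pi$ has finite delay, $S(\pi)>0$ and $G(\pi)\le\varepsilon S(\pi)$. Every blind policy with finite delay has grid power at least $(1/e-\varepsilon)S(\pi)$.

*Proof:* (a) The queue recursion is linear, so the queue under $\bar\pi$ is $\bar Q_t=\mathbb E[Q_t\mid\omega]$. Hence $\bar R_t\le\bar Q_t$, and the delays agree.

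Fix $\omega$. Then $W$ is a withdrawal rule. Put

$$w_t=\mathbb E[W_t\mid\omega],\qquad g_t=\mathbb E[P(H_t,R_t)-W_t\mid\omega].$$

Jensen's inequality gives $P(H_t,\bar R_t)\le w_t+g_t$. By (4), the conditional mean grid energy of $\bar\pi$ over $n$ slots is at most

$$g[1,n]+\mathbb E[L_n(w,E)\mid\omega]. \tag{5}$$

Apply Lemma 2, average over $\omega$, divide by $n$, and let $n\to\infty$.

(b) See Appendix D. ∎

### B. With circuit power

Averaging rates can keep the transmitter awake in every slot, which is expensive when $C>0$. The replica policy avoids this.

**Theorem 2.** Let the harvests be independent across slots.

(a) For any nonnegative power function, with divisible or whole packets, the process $(\omega,Q,R)$ has the same law under $\pi'$ as under $\pi$. Moreover,

$$G(\pi')\le G(\pi)+S(\pi)/2.$$

(b) For every $\varepsilon>0$, there is a system with power function (1), $C>0$, deterministic periodic traffic and gains, and i.i.d. harvests with the following property. For some cross-layer policy $\pi$ with finite delay and $S(\pi)>0$, every blind policy with delay at most $D(\pi)$ has grid power at least

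$$G(\pi)+(1/2-\varepsilon)S(\pi).$$

This holds for both divisible and whole packets.

*Proof:* (a) The laws agree because $(\omega,E')$ and $(\omega,E)$ have the same law. The replica's demand is the sum of its simulated battery withdrawal and its simulated grid power. Apply (4) and Lemma 3 conditionally on $\omega$.

(b) See Appendix E. ∎

For i.i.d. harvests, every policy has $S(\pi)\le\mu_B:=\mathbb E\min\{E_1,B\}$. This gives a comparison of the entire tradeoff curves.

**Corollary 1.** For i.i.d. harvests and every $\bar P\ge0$,

$$D^{\rm bl}(\bar P+\mu_B/2)\le D^*(\bar P)\le D^{\rm bl}(\bar P).$$

With divisible data and $C=0$, the shift $\mu_B/2$ can be replaced by $\mu_B/e$.

*Remark: The lower bounds cover all blind policies, including randomized ones with memory. The instance in Theorem 2(b) has finely tuned gains and a large circuit power. It establishes the worst case and is not meant to be typical.*

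## V. Markov Harvests and Large Batteries

In this section, $E$ is a stationary, irreducible and aperiodic finite-state Markov chain. Let

$$\mu=\mathbb EE_1,\qquad \sigma^2=\lim_n n^{-1}\operatorname{Var}(E_1+\dots+E_n),$$

and assume $\sigma>0$.

Consider all systems with this harvest law, capacity $B$, divisible data and $C=0$. Define $\Psi(B)$ as the infimum of those $\psi$ for which, in every such system, each cross-layer policy $\pi$ is matched by a blind policy with delay at most $D(\pi)$ and grid power at most $G(\pi)+\psi$.

The next lemma turns a shortfall of mean withdrawals into a lower bound for all blind schedulers.

**Lemma 4.** For every nonrandomized withdrawal rule $W$, with $w_t=\mathbb EW_t$, and every $n$,

$$\Psi(B)\ge\big(\mathbb EL_n(w,E)-B\big)/n.$$

*Proof:* See Appendix F. ∎

For independent standard normal variables $\zeta_0,\zeta_1,\zeta_2$, put

$$\kappa=\max_{u,v\ge0}\frac{\mathbb E\big(\zeta_0+\sqrt u\,|\zeta_1|+\sqrt v\,|\zeta_2|\big)^+}{1+u+v}. \tag{6}$$

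The ratio is continuous and vanishes at infinity, so the maximum exists. Numerically, $\kappa$ is about $0.63$.

**Theorem 3.** Fix the harvest chain and let $B\to\infty$.

(a) $\Psi(B)=(\kappa+o(1))\,\sigma\sqrt{\mu/B}$.

(b) For any nonnegative power function, with divisible or whole packets, the replica of any policy $\pi$ has the same delay and satisfies

$$G(\pi')\le G(\pi)+2\sigma\sqrt{\mu/B}+O(1/B).$$

The implied constant depends only on the harvest chain.

*Proof:* See Appendix G. ∎

*Remark: The worst-case traffic and fading in part (a) may depend on $B$. Also, no fraction of $S(\pi)$ below one suffices uniformly over all Markov chains and capacities; see the end of Appendix D.*

## VI. Conclusion

For independent harvests, observing the battery is worth at most half of the harvested power used. With divisible data and no circuit power, it is worth at most a fraction $1/e$. Both constants are sharp. For a fixed ergodic finite-state Markov harvest with positive asymptotic variance, the worst-case value decays as $B^{-1/2}$. These results concern information: the blind policies have memory and are built from a given cross-layer policy. Whether memoryless rate policies have comparable guarantees remains open.

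## Appendix

### A. Proof of Lemma 1

No allocation can deliver more than $B+E[s,t)$ during $[s,t]$. The unmet demand of every allocation is therefore at least the right side of (3).

For greedy use, start a new block at every slot that begins with a full battery. In each block with positive shortfall, let $s$ be its first slot and $t$ its last slot with positive shortfall. No harvest in $[s,t)$ overflows, and the withdrawal in slot $t$ empties the battery. The shortfall of the block is thus $d[s,t]-B-E[s,t)$. This proves optimality and (3). Inequality (4) follows from (3). ∎

### B. Proof of Lemma 2

Scale so that $B=1$. Replace $E_t$ by $\min\{E_t,1\}$, which changes no battery update.

Let $f(y)=e^{-y}-e^{-1}$ on $[0,1]$. For a random variable $Z\in[0,1]$ and a real number $x$, define

$$\Lambda(x;Z)=\inf_y\left\{\int_0^1\Pr(Z>s)\,f(y(s))\,ds+\Big(\int_0^1y(s)\,ds-x\Big)^+\right\}. \tag{7}$$

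The infimum is over measurable $y:[0,1]\to[0,1]$, and $\Lambda$ depends only on the law of $Z$. Directly from (7),

$$\Lambda(x;Z)=0\ \ (x\ge1),\qquad \Lambda(x;Z)=\Lambda(0;Z)-x\ \ (x\le0),\qquad \Lambda(x;0)=(-x)^+. \tag{8}$$

**Property 1.** If $Z\le Z'\le1$ and $\delta=\mathbb E(Z'-Z)$, then

$$\Lambda(x-\delta;Z)\le\Lambda(x;Z')+\delta/e.$$

*Proof:* Put $p(s)=\Pr(Z>s)$ and $\Delta(s)=\Pr(Z'>s)-p(s)$. Then $\Delta\ge0$, $p+\Delta\le1$ and $\int\Delta=\delta$.

Given a test function $y$ for $Z'$, use $\hat y=(y-\Delta)^+$ for $Z$. Since $\hat y=y-\Delta+(\Delta-y)^+$,

$$\Big(\int\hat y-x+\delta\Big)^+\le\Big(\int y-x\Big)^++\int(\Delta-y)^+.$$

It remains to show pointwise that

$$pf(\hat y)+(\Delta-y)^+\le(p+\Delta)f(y)+\Delta/e.$$

This is equivalent to

$$p\,e^{-(y-\Delta)^+}+(\Delta-y)^+\le(p+\Delta)e^{-y}.$$

For $a\in[0,1]$ and $z\ge0$, we have $a-z\le a(1-z)\le ae^{-z}$. Take $a=p+\Delta$. If $y\le\Delta$, use $z=y$. If $y>\Delta$, use $z=\Delta$ and multiply by $e^{-(y-\Delta)}$. ∎

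**Property 2.** If $\xi\in[0,1]$ is independent of $Z$, then

$$\mathbb E_\xi\,\Lambda(x+\xi;Z)\le\Lambda\big(x;(Z-\xi)^+\big).$$

*Proof:* Fix a test function $y$ and a value $b$ of $\xi$. Set $\hat y(s)=1$ for $s<b$ and $\hat y(s)=y(s-b)$ for $s\ge b$. Since $f(1)=0$ and $\int\hat y\le b+\int y$,

$$\Lambda(x+b;Z)\le\int_0^1\Pr(Z>s+b)f(y(s))\,ds+\Big(\int y-x\Big)^+.$$

Average over $b$, and then take the infimum over $y$. ∎

Now let $Z$ be the empty space in the battery operated by the rule $W$. Let $Y$ be the empty space in the greedy battery facing the deterministic demands $w$. Let $K$ be the expected shortfall of this second battery so far, minus $1/e$ times its total demand so far.

Split each slot into a withdrawal step and a harvest step. We prove that after every step,

$$K+\mathbb E(Y-x)^+\le\Lambda(x;Z)\qquad\text{for all real }x. \tag{9}$$

Initially $K=Y=Z=0$, so (9) follows from (8). Primes denote values after a step.

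*Withdrawal step.* Put $\delta=w_t$. Then $Z'=Z+W_t$ and $Y'=\min\{Y+\delta,1\}$, and the new shortfall is $(Y+\delta-1)^+$. For $x\le1$,

$$(Y+\delta-1)^++(Y'-x)^+=(Y+\delta-x)^+.$$

By (9) and Property 1,

$$K'+\mathbb E(Y'-x)^+\le\Lambda(x-\delta;Z)-\delta/e\le\Lambda(x;Z').$$

For $x>1$, both sides of (9) equal their values at $x=1$.

*Harvest step.* Here $K'=K$, $Y'=(Y-E_t)^+$ and $Z'=(Z-E_t)^+$. The variable $E_t$ is independent of $Y$ and $Z$. For $x\ge0$, (9) and Property 2 give

$$K+\mathbb E(Y'-x)^+=K+\mathbb E(Y-x-E_t)^+\le\mathbb E\Lambda(x+E_t;Z)\le\Lambda(x;Z').$$

For $x<0$, both sides of (9) exceed their values at zero by $-x$.

This proves (9). Taking $x=1$ gives $K\le0$, which is the lemma. ∎

### C. Proof of Lemma 3

Let $Y$ and $Z$ be the empty spaces in the real and simulated batteries. Put $\Phi=(Y-Z)^+$, which is initially zero.

A withdrawal without shortfall leaves $Y-Z$ unchanged. A withdrawal with shortfall $\ell>0$ lowers $Y-Z$ by $\ell$ and ends with $Y=B\ge Z$. It therefore lowers $\Phi$ by $\ell$.

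After the harvest step, the new value of $\Phi$ is at most

$$\big(Y-(Z-E'_t)^+\big)^+\le\min\{Y,\Phi+E'_t\}\le\Phi+\min\{Y,E'_t\}.$$

The variables $E_t$ and $E'_t$ have the same law, and both are independent of $Y$. Thus the mean increase of $\Phi$ is at most $\mathbb E\min\{Y,E_t\}$, the mean energy accepted by the real battery.

Since $\Phi\ge0$, the mean total shortfall is at most the mean total accepted energy. The battery starts full, so it accepts no more energy than it delivers. Hence $\mathbb EL_n\le\mathbb EW'[1,n]-\mathbb EL_n$. ∎

### D. Proof of Theorem 1(b)

Fix an integer $k\ge2$ and $\eta\in(0,1/2)$. Let $B=1$, and let the harvests be Bernoulli with mean $p=1/k$. Take $Q_1=0$, $A_t=a=(1-\eta)p$ and $H_t=\theta$. Then $P(H_t,r)\ge r$, and $P(H_t,r)\to r$ uniformly on $[0,1]$ as $\theta\to0$.

Let $\pi$ use $R_t=W_t=\min\{Q_t,E_{t-1}\}$ for $t\ge2$. Its residual queue is a reflected random walk with bounded increments and negative drift. So $D(\pi)<\infty$ and $S(\pi)=a$, while $G(\pi)\to0$ as $\theta\to0$.

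Extend the harvests to all integer times. A *gap* is an interval $[s,t]$ with $E_{s-1}=E_t=1$ and $E[s,t)=0$. Call it long if it has more than $k$ slots, and put $q=(1-p)^k$. A given slot starts a long gap with probability $pq$. It lies in a long gap with probability

$$\sum_{j>k}jp^2(1-p)^{j-1}=pq(k+1/p)=2q.$$

In (3), use the long gaps intersected with $[1,n]$. The rates of a blind policy are independent of these gaps. Its mean grid energy is therefore at least

$$2q\sum_{t\le n}\mathbb ER_t-npq-1=2q\,(na-\mathbb EQ_{n+1})-npq-1.$$

Finite delay implies $\liminf_n\mathbb EQ_{n+1}/n=0$. Its grid power is thus at least $(1-2\eta)p(1-1/k)^k$. Choose $k$ large and $\eta$ small, and then $\theta$ small. ∎

For the remark after Theorem 3, keep this system but use a stationary Markov chain on $\{0,1\}$ with mean $p$ and positive switching probabilities at most $\delta$. The policy $\pi$ still has finite delay, $S(\pi)=a$ and arbitrarily small grid power. Using the runs of zeros in (3) shows that every blind policy with finite delay needs grid power at least $(1-p)a-\delta$. The ratio of this bound to $a$ can be made arbitrarily close to one.

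### E. Proof of Theorem 2(b)

We build a frame in which the remaining backlog records the pattern of earlier transmissions. The last transmission then costs an extra amount equal to the battery energy that a blind scheduler expects from that pattern. Consequently, no pattern helps a blind scheduler appreciably.

Take $B=\theta=1$ and a large integer $m$.

*1) Rates.* Define the *main rates*

$$r_j=2^m(m+j)+2^{j-1},\qquad 1\le j\le m.$$

Their subset sums are distinct, as reduction modulo $2^m$ shows. Put $K=3\sum_jr_j$. For $x\in\{0,1\}^m$, define the *closing rate* $r_x=K-\sum_jx_jr_j$. Let $\mathcal R$ be the set of all these rates, and let $k=|\mathcal R|=m+2^m$.

The main rates sum to $K/3$, and each closing rate is at least $2K/3$. Hence the subsets of $\mathcal R$ with sum $K$ are exactly

$$\{r_j:x_j=1\}\cup\{r_x\},\qquad x\in\{0,1\}^m. \tag{10}$$

*2) Slots and harvests.* Let $C$ be an integer, sufficiently large in terms of $m$. Put $\gamma=1/(kK)$ and $N=C/\gamma$. A frame has $N$ slots, and $K$ packets arrive just before each frame. Within a frame, define

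$$\nu_t=\gamma(N-t),\qquad \phi(r)=r-1+e^{-r}.$$

Each $r\in\mathcal R$ will receive an offset $\psi_r\in[0,m]$. Its *special slot* $t(r)$ is the first $t$ with $C-\nu_t\phi(r)\ge\psi_r$. Since $1<\phi(r)\le K$,

$$\psi_r\le C-\nu_{t(r)}\phi(r)\le\psi_r+1/k. \tag{11}$$

As $C\to\infty$, we have $t(r)/N\to1-1/\phi(r)$ and $\nu_{t(r)}\to\infty$, uniformly in the offsets. For large $C$, the special slots are therefore distinct and ordered by rate.

Give the main rates offset zero. The distances $t(r_j)-t(r_{j-1})$, for $2\le j\le m$, are then within an absolute constant factor of one another. Indeed, all the values $\phi(r_j)$ have order $m2^m$, and all their consecutive differences have order $2^m$.

Let the harvests be i.i.d. Bernoulli. Let $q_j$ be the probability of a harvest in $[t(r_{j-1}),t(r_j))$. Choose the Bernoulli parameter so that $\max_jq_j=m^{-1/2}$. This probability is concave in the interval length, so

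$$\lambda:=\sum_{j=2}^mq_j\ge c_0\sqrt m$$

for an absolute constant $c_0>0$.

For a pattern $x$, start with a full battery at $t(r_1)$ and empty it at each main slot with $x_j=1$. Let $\psi(x)\in[0,m]$ be the mean energy obtained. Give $r_x$ the offset $\psi(x)$.

*3) Channel.* Set $H_{t(r)}=e^r/\nu_{t(r)}$. In all other slots, called ordinary, set $H_t=1/C$. Define

$$c_t(z)=P(H_t,z)-\nu_tz.$$

Then $c_t(0)=0$. For $z>0$, an ordinary slot has $c_t(z)\ge C$, while $t=t(r)$ has

$$c_t(z)=C-\nu_t\phi(r)+\nu_t\big(e^{z-r}-1-(z-r)\big)\ge0. \tag{12}$$

Let $U_i$ be the old backlog carried into frame $i$, with $U_1=0$. Let $V_i$ be the battery energy used in that frame. Summing (2) over the frame gives

$$\gamma\sum_tQ_t+\text{grid energy}=CK+CU_i+\sum_tc_t(R_t)-V_i. \tag{13}$$

*4) Blind policies.* Put

$$J_i=\tfrac C2(U_i+U_{i+1})+\sum_tc_t(R_t)-V_i.$$

Call frame $i$ *regular* if all of the following hold:

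- $U_i$ and $U_{i+1}$ are at most $1/4$;
- no ordinary slot is used;
- every used special slot $t(r)$ has $|R_{t(r)}-r|\le1/(4k)$.

Each used slot draws at most one unit from the battery. Thus $\sum_tc_t(R_t)-V_i\ge-k$ in every frame. Violating any regularity condition adds to this lower bound on $J_i$ an amount that tends to infinity with $C$. For large $C$, irregular frames therefore have $J_i\ge0$.

In a regular frame, the nominal rates of the used slots sum to an integer within $1/2$ of $K$. They hence form a set (10) for some $x$. By (11) and (12), $\sum_tc_t(R_t)\ge\psi(x)$.

The schedule is independent of the harvests, and each used slot empties the battery because $C\ge1$. Conditionally on the schedule, the mean of $V_i$ is therefore at most $\psi(x)+1$. It follows that $\mathbb EJ_i\ge-1$.

Finally, $\sum_{i\le n}U_i\ge\frac12\sum_{i<n}(U_i+U_{i+1})$. Summing (13) over frames shows that every blind policy satisfies

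$$N(\gamma D+G)\ge CK-1. \tag{14}$$

*5) A cross-layer policy.* Let $\pi$ set $x_1=0$. For $j\ge2$, it sets $x_j=1$ exactly when a harvest occurred in $[t(r_{j-1}),t(r_j))$. In that case it sends $r_j$ packets at $t(r_j)$ and draws one unit from the battery. It sends the remaining $r_x$ packets at $t(r_x)$ using the grid.

All rates are integers, and each frame clears its batch. By (11)–(13),

$$NS(\pi)=\lambda,\qquad N\big(\gamma D(\pi)+G(\pi)\big)\le CK+\mathbb E\psi(x)+1-\lambda. \tag{15}$$

To bound $\mathbb E\psi(x)$, run this random pattern against independent harvests. Let $y_j$ be the probability that the battery is full just after the decision at main slot $j$.

Between main slots $j-1$ and $j$, the mean accepted energy is $(1-y_{j-1})q_j$. The mean energy delivered at main slot $j$ is at most $q_j(y_{j-1}+q_j)$. These two quantities sum to at most $q_j(1+q_j)$. Total delivery exceeds total acceptance by at most one, so

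$$2\,\mathbb E\psi(x)\le\lambda(1+m^{-1/2})+1.$$

By (14) and (15), every blind policy with $D\le D(\pi)$ has

$$G-G(\pi)\ge\Big(\frac12-\frac1{2\sqrt m}-\frac5{2\lambda}\Big)S(\pi).$$

Taking $m$ large completes the proof. ∎

### F. Proof of Lemma 4

Put $\ell=\mathbb EL_n(w,E)$. Since $\Psi(B)\ge0$, we may assume $\ell>0$, and hence $w\ne0$.

For each harvest path, choose a family attaining (3) for $w$. Let $g_t$ be the probability that this family covers $t$. Using the same family for another deterministic demand vector $d$ gives

$$\mathbb EL_n(d,E)\ge\ell+g\cdot(d-w). \tag{16}$$

Fix $\eta>0$. Use frames of $n$ slots, periodic gains $H_t=\theta(g_t+\eta)$, and constant arrivals $g\cdot w/n$. Then $P(H_t,r)\ge r/(g_t+\eta)$. The difference tends to zero as $\theta\to0$, uniformly for bounded $r$.

*A cross-layer policy.* In each frame, restart $W$ on a full virtual battery driven by that frame's true harvests. Send $\min\{Q_t,(g_t+\eta)W_t\}$ packets, and use the real battery greedily.

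The mean offered service per frame exceeds the arrivals by $\eta w[1,n]>0$. The net inputs per frame are bounded functions of an ergodic finite-state chain. The probability that a sum of $j$ of them is positive thus decays exponentially in $j$. The Lindley formula then gives bounded mean queue length.

Each restart adds at most $B$ units of virtual energy. By (3) and (4), the grid power is at most $B/n+o(1)$ as $\theta\to0$.

*Blind policies.* Consider a blind policy with finite delay and finite grid power. Over its first $j$ frames, let $\bar d$ be the mean demand vector per frame and $\Gamma$ the mean grid energy per frame. Along a subsequence, $\mathbb EQ_{jn+1}/j\to0$. Hence

$$g\cdot\bar d+\eta\,\bar d[1,n]\ge g\cdot w-o(1).$$

By (3), the total shortfall is at least the sum of the shortfalls of the frames started with full batteries. Blind demands are independent of the stationary harvests, so (16) gives

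$$\Gamma\ge\ell-\eta\,\bar d[1,n]-o(1).$$

Also, $\bar d[1,n]\le\Gamma+nB$. The grid power is therefore at least $(\ell/n-\eta B)/(1+\eta)$. Let $\theta\to0$ and then $\eta\to0$. ∎

### G. Proof of Theorem 3

Put $F_t=\sum_{u<t}(\mu-E_u)$. We use two standard facts about ergodic finite-state chains [13, Sec. 17.4].

- There are a constant $c$ and a martingale $M$, with bounded increments of variance $\sigma^2$, such that $|F_t-F_s-(M_t-M_s)|\le c$ for all $s,t$.
- The linearly interpolated path $(F_{1+Nu}/\sqrt N)_{0\le u\le1}$ converges in law to $\sigma$ times a standard Brownian motion.

In particular, Doob's inequality gives $\mathbb E\max_{t\le N}F_t^2=O(N)$.

*1) Two estimates.* For $\lambda>c$,

$$\mathbb E\max_{\mathcal I}\sum_{[s,t]\in\mathcal I}(F_t-F_s-\lambda)\le\frac{n\sigma^2}{2(\lambda-c)}. \tag{17}$$

The maximum is an upward truncated variation in the sense of [14]. To prove (17), put $b=\lambda-c$. Start a process $U$ at zero, add the increments of $M$, and clip to $[0,b]$ after each step. Let $o_t$ be the amount clipped at the top. Then

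$$(U_t+M_{t+1}-M_t)^2\ge U_{t+1}^2+2b\,o_t.$$

Taking expectations and summing gives $2b\,\mathbb E\sum_{t<n}o_t\le n\sigma^2$. Moreover, $M_t-M_s\le b+\sum_{s\le u<t}o_u$. These two bounds prove (17).

For the second estimate, take nonnegative integers with $T_1+T_0+T_2=N$, and define

$$J=\mathbb E\Big(\max_{0\le t\le T_1}F_{1+t}-\min_{T_1+T_0\le s\le N}F_{1+s}\Big)^+.$$

As $N\to\infty$, uniformly over these integers,

$$J=\sigma\,\mathbb E\big(\sqrt{T_0}\,\zeta_0+\sqrt{T_1}\,|\zeta_1|+\sqrt{T_2}\,|\zeta_2|\big)^++o(\sqrt N). \tag{18}$$

To see this, pass to any subsequence on which the ratios $T_i/N$ converge. The functional is jointly continuous in the path and the interval endpoints, and the second-moment bound gives uniform integrability. For Brownian motion, the formula follows from independent increments and the reflection principle.

*2) Part (b).* By (4), it suffices to bound $L_n(W',E)$. Retain only intervals with positive gain in (3). Each has $W'[s,t]>B$, so their mean number is at most $1+n\mu/B$.

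Each gain is at most $E'[s,t)-E[s,t)$. Estimate (17) applies to this difference process with $2\sigma^2$ and $2c$ in place of $\sigma^2$ and $c$. The mean shortfall per slot is thus asymptotically at most

$$\frac{\lambda\mu}{B}+\frac{\sigma^2}{\lambda-2c}.$$

Take $\lambda=2c+\sigma\sqrt{B/\mu}$.

*3) Upper bound in part (a).* The derivation of (5) did not use independence across slots. It therefore suffices to bound $\mathbb EL_n(w,E)$ uniformly over withdrawal rules.

Put $x_t=\mathbb EX_t$ and $x_t^-=x_t-w_t$. Since $x_{t+1}\le x_t^-+\mu$,

$$w[s,t]-B-E[s,t)\le F_t-F_s-(B-x_s)-x_t^-. \tag{19}$$

Equality holds if the rule never lets the battery overflow.

Fix $\eta\in(0,1/4)$. Mark slot $s$ *high* if $x_s\ge(1-\eta)B$. Mark slot $t$ *low* if $x_t^-\le\eta B$. These marks are deterministic. By (17) and (19), intervals that fail to start high or fail to end low contribute at most $n\sigma^2/(2(\eta B-c))$ in expectation. Consider now the remaining intervals.

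List the marks in time order. If a slot has both marks, put its high mark first. The list consists of alternating high and low runs, beginning with a high run. Let $\tau_j$ and $a_j$ be the first and last slots of the $j$th low run. Let $b_j$ be the first slot of the next high run. Then

$$b_j-a_j\ge T:=(1-2\eta)B/\mu.$$

Every remaining interval contains some $\tau_j$. Between $\tau_j$ and $\tau_{j+1}$, a disjoint family therefore has two possibilities. It covers all increments of $F$, or it omits exactly those between some $t\in[\tau_j,a_j]$ and some $s\in[b_j,\tau_{j+1}]$. Its contribution there is at most

$$F_{\tau_{j+1}}-F_{\tau_j}+\Big(\max_{\tau_j\le t\le a_j}F_t-\min_{b_j\le s\le\tau_{j+1}}F_s\Big)^+.$$

The first difference has mean zero. Put $N_j=\tau_{j+1}-\tau_j\ge T$. By stationarity, (6) and (18), the second term has mean at most

$$\frac{\kappa\sigma N_j}{\sqrt{b_j-a_j}}+o(\sqrt{N_j})\le(\kappa\sigma+o(1))\frac{N_j}{\sqrt T},$$

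uniformly as $B\to\infty$. The pieces before the first and after the last $\tau_j$ contribute $O(\sqrt n)$ in expectation.

Sum over $j$ and divide by $n$. Letting $n\to\infty$, then $B\to\infty$, and then $\eta\to0$ gives $\limsup_B\sqrt B\,\Psi(B)\le\kappa\sigma\sqrt\mu$.

*4) Lower bound in part (a).* Let $(u,v)$ attain (6), and fix $\eta>0$. Let $\hat E$ be the largest harvest, and assume $B\ge\hat E$. Put

$$T_0=\lceil(1+\eta)B/\mu\rceil,\qquad T_1=\lfloor uT_0\rfloor,\qquad T_2=\lfloor vT_0\rfloor.$$

Let $N=T_0+T_1+T_2$ and $\tau_j=1+jN$ for $j\ge0$.

Consider the rule that empties the battery in each slot of $[\tau_j,\tau_j+T_1]$ and otherwise withdraws $(X_t-B+\hat E)^+$. It never overflows, so (19) is an equality. We have $x_t^-=0$ on $[\tau_j,\tau_j+T_1]$.

Let $V$ be the harvest in the $T_0$ slots starting at $\tau_j+T_1$. For $s\in[\tau_j+T_1+T_0,\tau_{j+1}]$, we have $X_s\ge\min\{B-\hat E,V\}$. The inequality $(z-a)^+\le z^2/(4a)$, valid for $a>0$, gives

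$$B-x_s\le\hat E+\mathbb E(B-V)^+\le\hat E+\frac{\operatorname{Var}V}{4\eta B}=O(1).$$

Take $n=\tau_m$ and start with the single interval $[1,n]$. For $0\le j<m$, let $t_j$ maximize $F$ on $[\tau_j,\tau_j+T_1]$, and let $s_j$ minimize $F$ on $[\tau_j+T_1+T_0,\tau_{j+1}]$. Whenever $F_{t_j}>F_{s_j}$, split the interval by ending one piece at $t_j$ and starting the next at $s_j$.

By (19), the resulting family has total gain at least

$$F_n-F_1+\sum_{j<m}(F_{t_j}-F_{s_j})^+-O(m).$$

By (18), its mean is $m(\kappa\sigma+o(1))N/\sqrt{T_0}$ as $B\to\infty$, uniformly in $m$. Apply Lemma 4 and let $m\to\infty$. This gives

$$\Psi(B)\ge(\kappa\sigma-o(1))\sqrt{\frac{\mu}{(1+\eta)B}}.$$

Since $\eta>0$ was arbitrary, the proof is complete. ∎
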